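# Domain Adaptation on Graphs by Transferring Spectra: Universal Limits and Optimal Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral domain adaptation estimates a label function on a target graph by reusing its Fourier coefficients on a source graph. We determine how many coefficients can be reused when the topology is chosen as well as possible. The two graphs have the same edges, and their weights differ by independent relative errors of size $A$. We first show that on every graph with $m$ edges, only $O(\sqrt m/A)$ coefficients in each octave of frequencies are transferable. If each source Fourier vector may be aligned with the target vectors fewer than $r$ positions away, the bound becomes $O(\sqrt{rm}/A)$. No assumption is made on the topology, the spectral gaps or the eigenvectors, and the path attains the bound. We then optimize over all graphs on $N$ nodes with weights in $[1/2,1]$. For fixed $A$ and $r$, the largest number of transferable coefficients is $N^{1/2+o(1)}$ for bounded-degree graphs, $N^{2/3+o(1)}$ for regular graphs, and $N^{3/4+o(1)}$ for arbitrary topologies. In particular, no topology makes a positive fraction of the spectrum transferable.

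## 1. Introduction

In domain adaptation on graphs, labels are plentiful on a source graph and scarce on a target graph. Spectral methods expand the label function in the Fourier basis of the source and use approximately the same coefficients in the Fourier basis of the target [1–3]. They need no correspondence between the nodes. They do need the $j$-th Fourier vector to mean the same thing on both graphs.

Vural [1] asked how the limits of this approach depend on the edges, the weights and the numbers of neighbors, and proposed learning the topology accordingly. The error bound in [1] compares the eigenvalues of the two Laplacians. It does not compare their eigenvectors, so it leaves open whether the true coefficients on the two graphs are close. Two questions remain. How many coefficients can a given topology transfer? How many can the best topology transfer?

We answer both in a setting that is favorable to transfer: the graphs share their nodes, edges and label function, and only a random mismatch between the weights remains. Our first result bounds the number of transferable coefficients on every weighted graph by the square root of the number of edges, per octave. It is sharp in the number of edges, the size of the mismatch and the width of the permitted alignment. Our second result solves the topology design problem up to factors $N^{o(1)}$, under constraints of the kind imposed in [1]. The optimal exponent is $1/2$ for bounded degrees, $2/3$ for equal degrees and $3/4$ in general.

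Section 2 discusses earlier work. Section 3 gives the bounds for a fixed graph, and Section 4 treats the choice of topology. Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

Spectral domain adaptation (SDA) was introduced in [2] and combined with graph learning in [1]. The method of [3] also learns a transformation between the two bases, favoring pairs of vectors with nearby indices. This motivates our parameter $r$. Other approaches avoid individual eigenvectors. They transfer wavelet coefficients at matched nodes [4] or transfer spectral filters, which are stable under perturbations [5]. Our bounds do not apply to those approaches.

Sufficient conditions for the stability of eigenvectors follow from the Davis–Kahan theorem [6] and from relative perturbation theory [7]. Recent results for sampled Laplacians and kernel matrices include [8, 9]. A sufficient condition cannot limit what a better topology might achieve.

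In the other direction, eigenvectors of Wigner and generalized Wigner matrices are known to be sensitive to noise [10, 11]. The mixing of eigenvectors predicted by Fermi's golden rule has been established under mean-field perturbations [12, 13], and related estimates are available for weak disorder on lattices [14]. These works use the structure of the ensemble or of the lattice. We know of no earlier bound of the golden-rule order that holds for edge noise on every graph, and of no earlier solution of the extremal problem in Section 4.

Our main lemma is related to Wegner's estimate [15], and its integration by parts is the one behind the Cramér–Rao inequality. The new step is to test the resolvent on many vectors at once and obtain a differential inequality across spectral scales. For the path, the scale $\sqrt N$ and the phase method are classical in the theory of disordered chains [15–17]. We use them only to show that the general bound is sharp.

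## 3. Theoretical Analysis of Spectral Transfer

### 3.1. Notation and Setting

Let $G^s$ be a graph with $N$ nodes, $m$ edges, positive weights $W^s_e$ and weighted degrees $d_i$. For an edge $e=\{i,j\}$, let $b_e$ be the difference of the $i$-th and $j$-th coordinate vectors. The source and target Laplacians are

$$
L^s=\sum_e W^s_e\,b_eb_e^T,\qquad L^t=\sum_e W^s_e(1+\xi_e)\,b_eb_e^T,\qquad \xi_e=A\zeta_e,\quad 0<A\le1 .
$$

The $\zeta_e$ are independent, with a common density $q$ of mean zero supported in $[-1/2,1/2]$. We assume that $q$ is absolutely continuous on $\mathbb R$ and has finite Fisher information $\int q'^2/q$. An example is $2\cos^2(\pi x)$. Constants $C$ and $c$ may depend on $q$. Note that

$$
\tfrac12L^s\preceq L^t\preceq\tfrac32L^s. \tag{1}
$$

Let $\lambda^s_j,\lambda^t_j$ be the eigenvalues (frequencies) in nondecreasing order. Let $u^s_j,u^t_j$ be corresponding orthonormal eigenvectors, forming matrices $U^s,U^t$. Signs and ties may be resolved in any measurable way. An *octave* is an interval $[\lambda,2\lambda]$ with $\lambda>0$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

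Spectral transfer estimates a label function $f$ by $U^tT(U^s)^Tf$. We call $T$ *$r$-banded* if $T_{lj}=0$ whenever $|l-j|\ge r$. The case $r=1$ allows each coefficient to be copied, rescaled or flipped in sign. Define

$$
p_j(r)=\mathbb E\sum_{|l-j|<r}\langle u^s_j,u^t_l\rangle^2 .
$$

Then $1-p_j(r)$ is the smallest mean squared error with which an $r$-banded matrix transfers $u^s_j$, even when the matrix is chosen with full knowledge of both graphs.

Fix $0<\tau<1$. An index $j$ is *transferable* if $\lambda^s_j>0$ and $p_j(r)\ge\tau$. Let $\mathcal K(G^s)$ be the number of transferable indices.

### 3.2. Performance Bounds for Spectral Transfer

The first theorem allows the source basis to be replaced by any prediction of the target basis.

**Theorem 1.** *Let $G^s$ be any weighted graph with $m$ edges, and let $f_1,\dots,f_N$ be any deterministic orthonormal basis. For every $r\ge1$ and $\lambda>0$, the number of indices $j$ with*

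$$
\lambda^s_j\in[\lambda,2\lambda]\qquad\text{and}\qquad \mathbb E\sum_{|l-j|<r}\langle f_j,u^t_l\rangle^2\ge\tau
$$

*is at most $C_\tau\sqrt{rm}/A$, where $C_\tau$ depends only on $\tau$ and $q$. In particular, each octave contains at most this many transferable indices.*

**Theorem 2.** *For the path on $N$ nodes with unit weights, and $1\le r\le j\le N/4$,*

$$
p_j(r)\ge1-C\,\frac{A^2j^2}{rN}.
$$

*Hence all indices $2\le j\le c_\tau\min\{N,\sqrt{rN}/A\}$ are transferable, for every $r\ge1$.*

The frequencies of the path are $4\sin^2(\pi(j-1)/2N)$, so one octave contains a constant fraction of these indices. Theorem 1 is therefore sharp up to the constant whenever it improves on the trivial bound $N$.

Theorem 1 has three readings. To copy $k$ coefficients in one octave, a graph needs at least of order $A^2k^2$ edges. If the graph is fixed, an alignment of those $k$ vectors needs width at least of order $A^2k^2/m$. Finally, no reordering or rotation of the source basis chosen before the mismatch is drawn can avoid these limits.

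Because the $f_j$ are arbitrary, the theorem also applies when the two topologies differ. One takes $G^s$ to be the target graph before its weights are perturbed, and lets the $f_j$ be computed from any data independent of the perturbation.

The next corollary accounts for target labels.

**Corollary 1.** *Let $f=\sum_{j\in I}\alpha_ju^s_j$, where $I$ consists of $k$ indices of positive frequency. Suppose the $\alpha_j$ are centered, uncorrelated, of unit variance and independent of the mismatch. Let $\hat f=U^tT(U^s)^Tf+Bf$, where $T$ is $r$-banded, $\|T\|\le1$ and $\operatorname{rank}B\le n_L$. Both matrices may depend on the two graphs. Then*

$$
\frac{\mathbb E\|\hat f-f\|^2}{\mathbb E\|f\|^2}\ \ge\ 1-\tau-\frac{\mathcal K(G^s)+4n_L}{k}.
$$

*Proof.* The columns of $U^s-U^tT$ indexed by $I$ form a matrix of norm at most $2$. Its expected squared Frobenius norm is at least $\sum_{j\in I}(1-p_j(r))\ge(1-\tau)k-\mathcal K(G^s)$. By the Eckart–Young theorem, subtracting a matrix of rank $n_L$ lowers the squared Frobenius norm by at most $4n_L$. ∎

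With a fully labeled source and $n_L$ fixed labeled target nodes, the least-squares SDA estimate of [1, 2] has this form with $r=1$. So once $k$ is much larger than $\mathcal K(G^s)$, it needs of order $k$ target labels, which is the order of the number of unknown coefficients.

## 4. Optimal Graph Topologies for Domain Adaptation

### 4.1. Problem Formulation

The program in [1] bounds the nonzero weights from below and confines the degrees to an interval. We consider all graphs with at most $N$ nodes and nonzero weights in $[1/2,1]$, and we maximize $\mathcal K(G^s)$. This class contains every unweighted simple graph of that size. A graph is *regular* if its weighted degrees are equal.

**Theorem 3.** *Fix $A$, $r$ and $\tau$. As $N\to\infty$, the maximum of $\mathcal K(G^s)$ is as follows.*

| Admissible topologies | Maximum of $\mathcal K(G^s)$ |
|---|---|
| At most $K$ neighbors per node, for fixed $K\ge2$ | $N^{1/2+o(1)}$ |
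| Regular, of any degree | $N^{2/3+o(1)}$ |
| Arbitrary | $N^{3/4+o(1)}$ |

*In the upper bounds, the factor $N^{o(1)}$ is a power of $\log N$. The first two rates are attained by the lowest positive frequencies. The third is attained by connected graphs whose degrees differ by at most a factor of two.*

Choosing the topology can thus give a polynomial gain, but the transferable fraction of the spectrum is always at most $N^{-1/4+o(1)}$. The theorem also makes precise the preference for balanced graphs expressed in [1]. Requiring comparable degrees costs nothing in the exponent, whereas requiring equal degrees lowers it from $3/4$ to $2/3$.

### 4.2. Construction of the Optimal Graphs

The path is optimal in the first class. For the other two, fix a small $\alpha>0$, let $n$ be a large power of two, and put

$$
k=\lfloor n^{2/3-2\alpha}\rfloor,\qquad \Delta=\frac1{\sqrt k\,\log n},\qquad \mu_a=\Delta\Big(1+\frac ak\Big)\quad(1\le a\le k).
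$$

Identify $n$ nodes with the group $\mathbb Z_2^{\log_2 n}$. Draw distinct nontrivial characters $\chi_1,\dots,\chi_k$ uniformly at random, and then keep them fixed. For $w_0\in[0.6,0.9]$, let $G(w_0)$ be the complete graph with weights

$$
W_{xy}=w(x+y),\qquad w(s)=w_0+\sum_{a=1}^k\mu_a\chi_a(s).
$$

This graph is regular. Its lowest positive frequencies are equally spaced, and their Fourier vectors have constant magnitude. It attains the exponent $2/3$ as $\alpha\to0$.

The positive spectrum of $G(w_0)$ has relative width only $O(\Delta)$. We can therefore combine of order $1/\Delta$ such graphs, with different values of $w_0$, without their spectra meeting. The result has about $n^{4/3}$ nodes and about $n$ transferable indices, which gives the exponent $3/4$.

## 5. Conclusion

Under independent mismatch of the edge weights, a graph with $m$ edges transfers at most of order $\sqrt{rm}/A$ Fourier coefficients per octave. The best topology on $N$ nodes with comparable weights transfers $N^{3/4+o(1)}$ in total.

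These results concern the combinatorial Laplacian, as does the analysis in [1]. They do not cover the normalized Laplacian or the dependent mismatch produced by resampling the nodes. The dense optimal graphs are not tied to a data geometry, and imposing one can only lower the maximum. The best dependence of $C_\tau$ on $\tau$ remains open.

## Appendix A. Proofs of the Theorems

The lemmas stated here are proved in Appendix B.

### A.1. Proof of Theorem 1

For later use, we allow the argument to ignore edges that carry little energy. Let $E'$ be a fixed set of $m'$ edges, and let $L''$ be the source Laplacian of the remaining edges. The first lemma says that many fixed vectors cannot concentrate in a narrow window of target frequencies, even if the window follows a target eigenvalue.

**Lemma 1.** *For $0<\tau<1$ and $\beta\ge2$ there is $\varepsilon=\varepsilon(\tau,\beta)>0$ with the following property. Suppose $\lambda^s_{j_0}\in[1,2]$, and let $F\in\mathbb R^{N\times M}$ be deterministic, with*

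$$
M\ge1/\varepsilon,\qquad\|F\|\le1,\qquad \operatorname{tr}F^TL^sF\le\beta M,\qquad \operatorname{tr}F^TL''F\le\varepsilon M .
$$

*For $\delta>0$, let $\Pi_\delta$ be the spectral projector of $L^t$ onto $[\lambda^t_{j_0}-\delta,\lambda^t_{j_0}+\delta]$. If $\mathbb E\|\Pi_\delta F\|_F^2\ge\tau M$, then*

$$
\delta\ge\varepsilon\min\{1,A\sqrt{M/m'}\}.
$$

The second lemma turns this into a count of indices.

**Lemma 2.** *Let $I$ be a set of indices with $\lambda^s_j\in[\lambda,2\lambda]$. Let $(f_j)_{j\in I}$ be the columns of a deterministic matrix of norm at most one. With $\varepsilon$ as in Lemma 1, suppose that for every $j\in I$,*

$$
f_j^TL^sf_j\le\beta\lambda,\qquad f_j^TL''f_j\le\varepsilon\lambda,\qquad \mathbb E\sum_{|l-j|<r}\langle f_j,u^t_l\rangle^2\ge2\tau .
$$

*Put $\Lambda=\mathbb E(\lambda^t_{\max I}-\lambda^t_{\min I})/\lambda$, which is at most $3$ by (1). Then*

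$$
|I|\le C_{\tau,\beta}\big(r+\Lambda\sqrt{rm'}/A\big).
$$

To prove Theorem 1, discard the $r$ largest of the indices being counted. For each remaining $j$, every $l$ with $|l-j|<r$ has $\lambda^t_l\le3\lambda$.

Let $\beta=24/\tau$, and let $P$ project onto the source frequencies at most $\beta\lambda$. A unit vector $v$ in the span of these $u^t_l$ satisfies

$$
\beta\lambda\|v-Pv\|^2\le v^TL^sv\le6\lambda .
$$

So the projection of $f_j-Pf_j$ onto that span has squared norm at most $6/\beta$. It follows that

$$
\mathbb E\sum_{|l-j|<r}\langle Pf_j,u^t_l\rangle^2\ge\frac\tau2-\frac6\beta=\frac\tau4 .
$$

Apply Lemma 2 to the vectors $Pf_j$, with $E'$ the set of all edges. The count is at most $C_\tau(r+\sqrt{rm}/A)$, which proves the theorem for $r\le m$. For $r>m$, the count is at most $\operatorname{rank}L^s\le m\le\sqrt{rm}$. ∎

### A.2. Proof of Theorem 2

Let $\varepsilon=A^2j^2/(rN)$. We may assume that $j\ge2$ and that $\varepsilon$ is small. Rescale $L^t$ so that the resistances $R_x$, the reciprocals of the weights, have mean one. Then $R_x=1+\rho_x\in[1/3,3]$, where the $\rho_x$ are independent and centered, with $|\rho_x|\le CA$.

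The eigenvalue equation at frequency $\omega^2$, where $\omega=\omega(\theta)=2\sin(\theta/2)$, is

$$
u_{x+1}-u_x=\omega R_xy_x,\qquad y_{x-1}-y_x=\omega u_x,\qquad y_0=y_N=0 .
$$

In the variable $z_x=(u_x+\omega y_x/2)/\cos(\theta/2)-iy_x$, the recursion becomes

$$
z_{x+1}=e^{i\theta}\big(z_x-2\tan(\theta/2)\,\rho_x\operatorname{Im}z_x\big). \tag{2}
$$

Without noise, $z_x=e^{ix\theta}$, and $u^s_j$ corresponds to $\theta_j=\pi(j-1)/N$.

*Locating the indices.* Put $\theta_\pm=\theta_j\pm\pi r/(4N)\in(0,\pi/2)$. Start (2) from $z_1=e^{i\theta}$, and let $\varphi_x$ be the lifted argument of $z_x$. The shear in (2) preserves the upper and lower half-planes. Hence $\varphi_x$ crosses multiples of $\pi$ only upward, once for each sign change of $y$. By Sturm's oscillation theorem, $L^t$ has $\lceil\varphi_N/\pi\rceil$ eigenvalues below $\omega^2$.

For $\theta=\theta_\pm$,

$$
\varphi_{x+1}-\varphi_x=\theta+2\tan(\theta/2)\,\rho_x\sin^2\varphi_x+O(A^2\theta^2).
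$$

Thus $\varphi_N-N\theta$ is a martingale of variance $O(\varepsilon r)$ plus a term of size $O(\varepsilon r)$. With probability $1-O(\varepsilon)$, its absolute value is below $\pi r/4$ at both $\theta_\pm$. On that event, every eigenvalue in $[\omega(\theta_-)^2,\omega(\theta_+)^2)$ has an index $l$ with $|l-j|<r$.

*Locating the vector.* The equations above say that $(u,R^{1/2}y)$ is an eigenvector, with eigenvalue $\omega$, of a symmetric matrix $\mathcal D$ indexed by nodes and edges. With nodes and edges interleaved, $\mathcal D$ is tridiagonal with bounded entries. The node block of $\mathcal D^2$ is $L^t$.

Take a partition of unity by $r+1$ tent functions $\psi_a$ with equally spaced peaks, the first and last at the ends of the path. Let $(u^0,y^0)$ be the noiseless solution at $\theta_j$, scaled so that $u^0=u^s_j$, and put $\Psi^0=(u^0,R^{1/2}y^0)$.

On the support of $\psi_a$ and its adjacent sites, let $\Psi_a$ solve the noisy recursion at $\theta_j$, starting from the data of $(u^0,y^0)$ at one end. For the first and last tents, start at the corresponding end of the path, so that its boundary condition holds. The last tent is handled by reflection.

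By (2), $e^{-ix\theta_j}z_x$ is a martingale. Over $O(N/r)$ steps its relative mean squared deviation is $O(A^2\theta_j^2N/r)=O(\varepsilon)$. Hence $\Psi=\sum_a\psi_a\Psi_a$ satisfies $\mathbb E\|\Psi-\Psi^0\|^2\le C\varepsilon$. Also,

$$
(\mathcal D-\omega(\theta_j))\Psi=\sum_a[\mathcal D,\psi_a](\Psi_a-\Psi^0)
$$

has mean squared norm at most $C\varepsilon(r/N)^2$, since the tents have slope $O(r/N)$ and bounded overlap.

The spectral component of $\Psi$ outside $[\omega(\theta_-),\omega(\theta_+))$ therefore has mean squared norm at most $C\varepsilon$. On the event above, the node part of the other component lies in the span of the $u^t_l$ with $|l-j|<r$. This proves the inequality. For the last assertion when $r>j$, use $p_j(r)\ge p_j(j)$. ∎

### A.3. Upper Bounds in Theorem 3

Constants may now depend on $A,r,\tau$, and $\lesssim$ hides powers of $\log N$. Write $W=W^s$ and $\operatorname{vol}U=\sum_{i\in U}d_i$.

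The positive frequencies lie in $[N^{-2},2N]$, which is covered by $O(\log N)$ octaves. Theorem 1 thus gives $\mathcal K\lesssim\sqrt m$, which settles the first class.

For the others we use the matrix Bernstein inequality [18]. For independent centered symmetric $N\times N$ matrices $X_e$ of norm at most one, and $v=\|\sum\mathbb EX_e^2\|$, it states that

$$
\mathbb P\Big(\Big\|\sum X_e\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
$$

For $L^t-L^s$ we have $v\le Cd_{\max}$, so

$$
\mathbb E\|L^t-L^s\|\le C\big(\sqrt{d_{\max}\log N}+\log N\big). \tag{3}
$$

**Lemma 3.** *There is a constant $\varepsilon_0>0$ with the following property. Let $J\subset[\lambda,2\lambda]$ be an interval, let $\mathcal V$ be the corresponding spectral subspace of $L^s$, and let $U$ be a set of nodes. Suppose that*

$$
\sum_{i\notin U}d_iu_i^2\le\varepsilon_0\lambda\|u\|^2
$$

*on a subspace of $\mathcal V$ of codimension at most $R$. Then the number of transferable indices with frequency in $J$ is at most*

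$$
C\Big(1+R+\min\Big\{1,\frac{|J|+\mathbb E\|L^t-L^s\|}{\lambda}\Big\}\sqrt{\operatorname{vol}U}\Big).
$$

**Regular graphs.** Let $d$ be the degree. If $d\le9N^{1/3}$, then $\mathcal K\lesssim\sqrt{Nd}\lesssim N^{2/3}$.

Otherwise put $h=\sqrt d\,N^{1/6}\le d/3$. Since $\sum_j(\lambda^s_j-d)^2=\|W\|_F^2\le Nd$, at most $N^{2/3}$ frequencies lie outside $J=[d-h,d+h]$. Take $U$ to be all the nodes. Lemma 3 and (3) bound the count inside $J$ by $C(h/d)\sqrt{Nd}=CN^{2/3}$.

**Arbitrary graphs, low frequencies.** Consider an octave with $\lambda\le\sqrt N\log^2N$. Put

$$
D_0=N^{1/4},\qquad D_1=\sqrt N\log^3N,\qquad \mathsf M=\{i:d_i\ge D_0\},\qquad \mathsf H=\{i:d_i\ge D_1\}.
$$

We impose three families of linear conditions on a unit vector $u\in\mathcal V$.

1. There is a set of $O(N^{3/4}\log N)$ nodes containing at least $d_i/D_0$ neighbors of every $i\in\mathsf M$. Indeed, by Chernoff's bound, a random set of density $C\log N/D_0$ works. Require $u$ to vanish on this set. Then $\sum_{i\in\mathsf M}d_iu_i^2\le2D_0\,u^TL^su\le4D_0\lambda$.

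2. Require $u_i=0$ at each $i\in\mathsf H$ with $\sum_{j\notin\mathsf M}W_{ij}>\sqrt N$. There are at most $ND_0/\sqrt N=N^{3/4}$ such nodes.

3. The matrix $Z=(W_{ij}/\sqrt{d_id_j})_{i\in\mathsf H,\,j\in\mathsf M}$ has $\|Z\|_F^2\le N/D_1$. Require $(\sqrt{d_j}u_j)_{j\in\mathsf M}$ to be orthogonal to its first $\lceil N^{3/4}\rceil$ right singular vectors.

Conditions 1 and 3 give

$$
\sum_{i\in\mathsf H}\frac1{d_i}\Big(\sum_{j\in\mathsf M}W_{ij}u_j\Big)^2\le\frac{N^{1/4}}{D_1}\cdot4D_0\lambda=o(\lambda).
$$

At each $i\in\mathsf H$ not affected by condition 2,

$$
\tfrac12d_i|u_i|\le|(L^su)_i|+\Big|\sum_{j\in\mathsf M}W_{ij}u_j\Big|+\Big|\sum_{j\notin\mathsf M}W_{ij}(u_i-u_j)\Big| .
$$

Square, divide by $d_i$ and sum. The first term contributes $O(\lambda^2/D_1)$. By Cauchy–Schwarz, the last contributes $O(\lambda\sqrt N/D_1)$. Hence $\sum_{i\in\mathsf H}d_iu_i^2=o(\lambda)$.

Lemma 3 applies with $U=\mathsf H^c$, $\operatorname{vol}U\le ND_1$ and $R\lesssim N^{3/4}$. Summing over the octaves gives a count $\lesssim N^{3/4}$.

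**Arbitrary graphs, high frequencies.** Here most eigenvectors live on nodes whose degree is close to the frequency. For $\lambda_0\in[\sqrt N\log^2N,2N]$ and $h>0$, put

$$
\Omega_i=|d_i-\lambda_0|+h,\qquad \varrho=\sum_i\Omega_i^{-1},\qquad h_0=\sqrt N\log N .
$$

Choose $h=h_0$ if $\lambda_0\le N^{3/4}$. Otherwise choose the smallest $h\ge h_0$ for which $\varrho\le hN^{-1/4}$. Since $\varrho\le N/h$, this choice has $h\le N^{5/8}$. In both cases $h\le\lambda_0/\log N$ for large $N$.

Let $J=[\lambda_0-h,\lambda_0+h]$, $\Omega=\operatorname{diag}(\Omega_i)$ and $Z=\Omega^{-1/2}W\Omega^{-1/2}$. At most $4\|Z\|_F^2$ singular values of $Z$ exceed $1/2$. On a subspace of $\mathcal V$ of at most that codimension, we therefore have $\|Z\Omega^{1/2}u\|\le\frac12\|\Omega^{1/2}u\|$.

For a unit vector $u$ in this subspace, the identity $(d_i-\lambda_0)u_i=(Wu)_i+((L^s-\lambda_0)u)_i$ gives

$$
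\|\Omega^{1/2}u\|\le\tfrac12\|\Omega^{1/2}u\|+2\sqrt h .
$$

Thus $u^T\Omega u\le16h$. With $U=\{i:\Omega_i\le h\log N\}$, we obtain

$$
\sum_{i\notin U}d_iu_i^2\le\frac{16\lambda_0}{\log N}+16h=o(\lambda_0),\qquad \operatorname{vol}U\le2\lambda_0h\varrho\log N .
$$

By Lemma 3 and (3), the count in $J$ is

$$
\lesssim1+\|Z\|_F^2+h\sqrt{h\varrho/\lambda_0}. \tag{4}
$$

Cover the high range by such intervals so that no point lies in more than two interiors. There are $O(\sqrt N)$ intervals in the cover. Comparison with an integral gives $\sum_Jh/(|x-\lambda_0|+h)\le C\log N$ for every real $x$. Taking $x=d_i$ and $x=0$ yields

$$
\sum_Jh\varrho\lesssim N,\qquad\sum_Jh/\lambda_0\lesssim1. \tag{5}
$$

We sum the second term of (4) in two parts.

- If $\lambda_0>N^{3/4}$, then $\|Z\|_F^2\le\varrho^2\le N^{-1/4}h\varrho$. By (5), these terms sum to $\lesssim N^{3/4}$.
- For the $O(N^{1/4})$ other intervals, use $\|Z\|_F^2\le\sum_id_i/\Omega_i^2$. Over all of them, a node with $d_i\le2N^{3/4}$ contributes $O(d_i/h_0^2)$, and any other node contributes $O(N^{1/4}/d_i)$. The total is $O(N^{3/4})$.

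We sum the third term in two parts as well.

- The intervals with $h=h_0$ contribute $\lesssim\sqrt{h_0N}\lesssim N^{3/4}$, by Cauchy–Schwarz and (5).
- If $h>h_0$, then $h=N^{1/4}\varrho$ and $\lambda_0>N^{3/4}$. The term is then at most $N^{-1/4}h\varrho$, and (5) applies again.

Hence $\mathcal K(G^s)\lesssim N^{3/4}$. ∎

### A.4. Lower Bounds in Theorem 3

It suffices to take $r=1$. Theorem 2 settles the first class. For the others we use the notation of Section 4.2.

**Lemma 4.** *For large $n$, the characters can be chosen so that $G(w_0)$ has weights in $[1/2,1]$ for every $w_0\in[0.6,0.9]$. For each such $w_0$, the following statements hold with probability at least $1-n^{-2}$, with bounds uniform in $w_0$.*

*(a) All positive source and target frequencies lie in $n[w_0-3\Delta,w_0+\Delta]$.*

*(b) For $2\le j\le k+1$, we have $\langle u^s_j,u^t_j\rangle^2=1-o(1)$. Moreover, $\lambda^s_j$ and $\lambda^t_j$ are separated from the rest of their respective spectra by at least $n\Delta/(3k)$, which tends to infinity.*

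Take $n$ to be the largest power of two not exceeding $N$. By (b), we obtain a regular graph with $\mathcal K\ge cN^{2/3-2\alpha}$.

Next take the disjoint union of $\lfloor0.03/\Delta\rfloor$ graphs $G(w_0)$, with the values of $w_0$ spaced by $10\Delta$. By (a) and a union bound, their positive spectra occupy disjoint intervals, in the same order in the source and the target. So (b) persists with the indices of the union. This graph has $n^{4/3-\alpha+o(1)}$ nodes and at least $n^{1-3\alpha+o(1)}$ transferable indices. Its degrees lie between $(0.6-o(1))n$ and $(0.9+o(1))n$.

Connect the components by pairwise disjoint unit edges. This changes each Laplacian by at most $3$ in norm. Since the gaps in (b) diverge, Weyl's inequality preserves the indices, and the eigenvectors change by $o(1)$ [6]. Choosing $n$ as large as the node budget permits, and then letting $\alpha\to0$, completes the proof. ∎

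## Appendix B. Proofs of the Lemmas in Appendix A

### B.1. Proof of Lemma 1

Write $\ell=\lambda^t_{j_0}\in[1/2,3]$ and $H=L^t-\ell$. For $\eta>0$, define

$$
V=\eta(H-i\eta)^{-1}F=X+iY,\qquad X=\frac{\eta H}{H^2+\eta^2}F,\qquad Y=\frac{\eta^2}{H^2+\eta^2}F .
$$

Let $t(\eta)=\mathbb E\operatorname{tr}(F^TY)/M$. The hypothesis gives $t(\delta)\ge\tau/2$, and differentiation gives

$$
\eta\,t'(\eta)=2\,\mathbb E\|X\|_F^2/M\ge0. \tag{6}
$$

We show that $t$ must grow at a definite rate on every scale below $\min\{1,A\sqrt{M/m'}\}$. From now on $\eta\le1$.

For each edge choose a deterministic unit vector $n_e\in\mathbb R^M$ with $F^Tb_e=\|F^Tb_e\|\,n_e$. Put

$$
\Phi=\sum_{e\in E'}W^s_e\,(b_e^TYn_e)^2 .
$$

*Lower bound on $\Phi$.* Since $L^tY=\ell Y+\eta X$,

$$
\tfrac12\operatorname{tr}F^TY-\eta M\le\operatorname{tr}F^TL^tY=\sum_eW^s_e(1+\xi_e)\,\|F^Tb_e\|\;b_e^TYn_e .
$$

By Cauchy–Schwarz, the edges in $E'$ contribute at most $\frac32\sqrt{\beta M\Phi}$. The other edges contribute at most $3\sqrt\varepsilon M$, because $\operatorname{tr}Y^TL^tY\le4M$. Taking expectations and squaring,

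$$
t(\eta)^2\le C\big(\eta^2+\varepsilon+\beta\,\mathbb E\Phi/M\big). \tag{7}
$$

*Upper bound on $\Phi$.* Let $\partial_e=\partial/\partial\xi_e$. The eigenvalue $\ell$ is Lipschitz, nondecreasing in each target weight, and homogeneous of degree one in those weights. So almost everywhere $\partial_e\ell\ge0$ and $\sum_e(1+\xi_e)\partial_e\ell=\ell$. In particular, $\sum_e\partial_e\ell\le6$.

The resolvent is complex symmetric, so

$$
\eta\,\partial_e(F^TV)=-W^s_e\,V^Tb_eb_e^TV+(\partial_e\ell)\,V^TV .
$$

Multiply by $n_e$ on both sides and take real parts. Since $\|V\|\le1$,

$$
\eta\,\partial_e(n_e^TF^TXn_e)\ge W^s_e\big[(b_e^TYn_e)^2-(b_e^TXn_e)^2\big]-\partial_e\ell .
$$

Summing over $E'$ gives

$$
\Phi\le\operatorname{tr}X^TL^sX+6+\eta\sum_{e\in E'}\partial_e(n_e^TF^TXn_e). \tag{8}
$$

By (1), the first term is at most $2\operatorname{tr}X^T(\ell+H)X\le6\|X\|_F^2+\eta M$.

For the last term, let $\sigma_e=-q'(\zeta_e)/(Aq(\zeta_e))$. These variables are independent and centered, with variance $C/A^2$. The density $q$ vanishes at $\pm1/2$, so integration by parts gives

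$$
\mathbb E\sum_{e\in E'}\partial_e(n_e^TF^TXn_e)
=\mathbb E\operatorname{tr}\Big(F^TX\sum_{e\in E'}\sigma_en_en_e^T\Big)
\le\big(\mathbb E\|X\|_F^2\big)^{1/2}\,\frac{C\sqrt{m'}}A .
$$

Here we used that the $n_e$ are deterministic, so the cross terms in $\mathbb E\|\sum\sigma_en_en_e^T\|_F^2$ vanish.

*Integration.* Combining this bound with (6)–(8) and $1/M\le\varepsilon$,

$$
t(\eta)^2\le C\beta\Big(\eta\,t'(\eta)+\varepsilon+\eta+\frac{\eta^2m'}{A^2M}\Big).
$$

Let $\eta_1=c_1\min\{1,A\sqrt{M/m'}\}$. Choose $c_1$ and $\varepsilon$, depending only on $\tau$, $\beta$ and $q$, so small that the last three terms contribute at most $\tau^2/8$ when $\eta\le\eta_1$.

If $\delta\ge\eta_1$, we are done. Otherwise $t\ge\tau/2$ on $[\delta,\eta_1]$, and hence

$$
(-1/t)'\ge\frac1{2C\beta\eta}
$$

on that interval. Integration gives $\log(\eta_1/\delta)\le4C\beta/\tau$. Decreasing $\varepsilon$ if necessary proves the lemma. ∎

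### B.2. Proof of Lemma 2

Rescale so that $\lambda=1$. Put $k=|I|$ and $M=\max\{r,\lceil1/\varepsilon\rceil\}$. We may assume that $k\ge4M$. Form $g=\lfloor k/M\rfloor$ successive groups $I_1,\dots,I_g$, each of $M$ elements of $I$.

For $1<a<g$, let $h_a=\lambda^t_{\max I_{a+1}}-\lambda^t_{\min I_{a-1}}$. Then $\sum_a\mathbb Eh_a\le3\Lambda$, so some $a$ has $\mathbb Eh_a\le C\Lambda M/k$.

Since $M\ge r$, every index $l$ with $|l-j|<r$ for some $j\in I_a$ lies between $\min I_{a-1}$ and $\max I_{a+1}$. Take $j_0\in I_a$ and $F=(f_j)_{j\in I_a}$. For any $\delta>\mathbb Eh_a/\tau$, we have $\mathbb P(h_a>\delta)\le\tau$. Consequently $\mathbb E\|\Pi_\delta F\|_F^2\ge(2\tau-\tau)M$.

Lemma 1 now gives

$$
\frac{C\Lambda M}{k\tau}\ge\varepsilon\min\{1,A\sqrt{M/m'}\}.
$$

The claim follows from $\Lambda\le3$ and $M\le2r/\varepsilon$. ∎

### B.3. Proof of Lemma 3

Let $E'$ consist of the edges meeting $U$. Then $m'\le2\operatorname{vol}U$ and $u^TL''u\le2\sum_{i\notin U}d_iu_i^2$.

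For each eigenvector in $\mathcal V$, write $u^s_j=v_j+v_j'$, where $v_j$ lies in the given subspace and $v_j'$ lies in its orthogonal complement in $\mathcal V$. Then

$$
\sum_j\|v_j'\|^2\le R,\qquad (u^s_j)^TL''u^s_j\le4\varepsilon_0\lambda+4\lambda\|v_j'\|^2 .
$$

Take $\varepsilon=\varepsilon(\tau/2,2)$ and $\varepsilon_0=\varepsilon/8$. All but $8R/\varepsilon$ of the transferable indices with frequency in $J$ then satisfy the hypotheses of Lemma 2. Weyl's inequality gives $\Lambda\le\min\{3,(|J|+2\,\mathbb E\|L^t-L^s\|)/\lambda\}$, which proves the claim. ∎

### B.4. Proof of Lemma 4

We repeatedly use $k^{3/2}\le n^{1-3\alpha}$.

*The source graph.* For $s\ne0$, the conditional mean of $\chi_a(s)$ given the earlier characters is $O(k/n)$. Azuma's inequality and a union bound give, with high probability,

$$
\max_{s\ne0}|w(s)-w_0|\le C\Delta\big(\sqrt{k\log n}+k^2/n\big)=o(1).
$$

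Fix $a$, reveal $\chi_a$ first, and then reveal the other characters in turn. The number of unordered pairs with $\chi_b\chi_c=\chi_a$ is dominated by a binomial variable with parameters $k$ and $2k/n$. With high probability, it is at most $\sqrt k$ for every $a$. Fix characters with both properties.

Both Laplacians annihilate constants, so we work on their orthogonal complement. There $L^s/n$ has eigenvalue $w_0-\mu_a$ on $v_a=\chi_a/\sqrt n$, and eigenvalue $w_0$ on the remaining characters. Let $P$ project onto the span of the $v_a$, and put $Q=I-P$.

*The noise.* Put $\Xi=(L^t-L^s)/n$. Write $Z\prec b$ if, for all fixed $\gamma,D>0$, we have $\mathbb P(|Z|>n^\gamma b)\le n^{-D}$ for large $n$. Matrix Bernstein and Hoeffding's inequality give

$$
\|\Xi\|\prec n^{-1/2},\qquad\|\Xi v_a\|_\infty\prec n^{-1}.
$$

The first bound proves (a). We claim that, for a deterministic $\kappa\in[0,C/n]$,

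$$
v_a^T\Xi v_b\prec n^{-1},\qquad v_a^T\Xi^2v_b-\kappa\delta_{ab}\prec\Delta/n,\qquad v_a^T\Xi^3v_b\prec n^{-2}. \tag{9}
$$

For the means, $\mathbb E\Xi=0$ and $\|\mathbb E\Xi^3\|=O(n^{-2})$. The matrix $\mathbb E\Xi^2=2n^{-2}\,\mathbb E\xi^2\sum_e(W^s_e)^2b_eb_e^T$ is diagonal in the character basis. Its eigenvalue on $v_a$ is

$$
\frac{2\,\mathbb E\xi^2}n\Big(w_0^2+\sum_b\mu_b^2-2w_0\mu_a-\sum_{\chi_b\chi_c=\chi_a}\mu_b\mu_c\Big)=\kappa+O(\Delta/n).
$$

For the fluctuations, resample $\xi_e$ and call the new matrix $\Xi'$. The change in $v_a^T\Xi^pv_b$ is at most

$$
\frac1n\sum_{i+j=p-1}|b_e^T\Xi'^{\,i}v_a|\;|b_e^T\Xi^jv_b| .
$$

We have $|b_e^Tv_a|\le2n^{-1/2}$, $|b_e^T\Xi v_a|\prec n^{-1}$ and $\sum_e(b_e^T\Xi^2v_a)^2\le n\|\Xi\|^4\prec n^{-1}$. Since $\Xi'$ has the same law as $\Xi$, the Efron–Stein inequality bounds the standard deviation by $n^{-(p+1)/2+o(1)}$ for $p=1,2,3$.

For polynomials of bounded degree in independent copies of a bounded variable, each fixed $L^b$ norm is at most a constant times the $L^2$ norm, regardless of the number of variables [19]. Markov's inequality and $n^{-3/2}\le\Delta/n$ now prove (9).

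*The effective matrix.* Let $\mu\in[\Delta/2,3\Delta]$. The $Q$-block of $L^t/n-(w_0-\mu)$ is $\mu+Q\Xi Q$, which is positive definite. The Schur complement on the range of $P$ is

$$
\operatorname{diag}(\mu-\mu_a)+P\Xi P-\frac{P\Xi Q\Xi P}{\mu}+\frac{P\Xi Q\Xi Q\Xi P}{\mu^2}+O\Big(\frac{\|\Xi\|^4}{\Delta^3}\Big).
$$

Substitute $Q=I-P$. By (9), $\|P\Xi v_a\|\prec\sqrt k/n$. Hence the entries of $(P\Xi P)^2$ are $\prec k/n^2$, and those of $P\Xi Q\Xi Q\Xi P$ are $\prec\sqrt k/n^2$. The remainder is $\prec k^{3/2}/n^2$.

With probability at least $1-n^{-2}$, simultaneously for all these $\mu$, the Schur complement therefore equals

$$
\mathcal G+\mathcal R,\qquad \mathcal G=\operatorname{diag}(\nu-\mu_a),\qquad \nu=\mu-\frac\kappa\mu,\qquad \max_{a,b}|\mathcal R_{ab}|\le n^{-1+\alpha}.
$$

Here $\nu=\mu+o(\Delta)$ and $d\nu/d\mu=1+o(1)$.

*Indices and eigenvectors.* The spacing $s=\Delta/k$ of the $\mu_a$ is at least $n^{-1+3\alpha}/\log n$. If $\nu$ is at distance at least $s/4$ from every $\mu_b$, then

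$$
\big\||\mathcal G|^{-1/2}\mathcal R|\mathcal G|^{-1/2}\big\|_F\le n^{-1+\alpha}\sum_b\frac1{|\nu-\mu_b|}\le Cn^{-2\alpha}\log^2n=o(1).
$$

So $\mathcal G+\mathcal R$ is invertible and has as many negative eigenvalues as $\mathcal G$. Consequently each interval $|\nu-\mu_a|<s/4$ contains exactly one target eigenvalue, with the same index as $w_0-\mu_a$ has in the source. No other eigenvalue corresponds to $\mu\in[\Delta/2,3\Delta]$. This proves the gap statement.

At the eigenvalue associated with $\mu_a$, write the null vector of $\mathcal G+\mathcal R$ as $y_av_a+y'$, with $y'\perp v_a$. The last estimate still holds after row and column $a$ are removed. Solving the remaining rows gives

$$
\|y'\|\le C|y_a|\,\frac{n^{-1+\alpha}\sqrt{\log k}}s=o(|y_a|).
$$

The $Q$-component of the full eigenvector has relative norm $O(\|\Xi\|/\Delta)=o(1)$. The normalized eigenvector thus has squared inner product $1-o(1)$ with $v_a$, which proves (b). ∎
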